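\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CO}{\ensuremath{\mathrm{CO}}}
\newcommand{\CC}{\ensuremath{\mathrm{CC}}}
\newcommand{\QP}{\ensuremath{\mathrm{QP}}}
\newcommand{\LCP}{\ensuremath{\mathrm{LCP}}}
\newcommand{\DQP}{\ensuremath{\mathrm{DQP}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Probe}{\textsc{Probe}}

\title[Strongly polynomial conic quadratic minimization]{A strongly polynomial algorithm for minimizing\\ a conic quadratic objective over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the exact minimization of $c'x+\Omega\sqrt{x'Qx}$ over a polyhedron, where $Q$ is positive semidefinite. The known methods for this problem converge in the limit, or follow a parametric path that may be exponentially long, or need a number of steps that grows with the size of the numbers in the input.

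We show that $O(p^2\log p)$ convex quadratic programs suffice to solve the problem exactly, where $p$ counts the variables and the constraints. No nondegeneracy or conditioning assumption is needed. The main tools are a quadratic program that squares the relative error of the perspective parameter, and an algebraic counting argument that turns such convergence into a bound independent of the data. We then replace each quadratic program by polynomially many linear programs. With the recent strongly polynomial algorithm for linear programming as a black box, the problem is thus solved with a number of arithmetic operations, comparisons and square roots polynomial in $p$. If $Q$ is given in factored form, one square root at the end is enough. In the real number model with square roots, the same bounds hold for linear programs with one additional conic quadratic constraint, provided that an optimal solution exists.
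\end{abstract}

\maketitle

\section{Introduction}

We are interested in solving exactly the problem
\[
(\CO)\qquad \min\left\{c'x+\Omega\sqrt{x'Qx}\ :\ x\in X\right\},\qquad X=\{x\in\R^n: Ax\ge b,\ x\ge 0\},
\]
where $A\in\R^{m\times n}$, the symmetric matrix $Q$ is positive semidefinite, and $\Omega>0$. This is the standard mean-risk model, and it is also the robust counterpart of a linear program (LP) whose cost vector lies in an ellipsoid. We measure the dimension of an instance by $p=n+m+1$.

Atamt\"urk and G\'omez \cite{AG} solve \CO\ through a sequence of convex quadratic programs (QPs). They replace $\sqrt{x'Qx}$ with $x'Qx/(2t)+t/2$ and search for the best $t$ by coordinate descent or by bisection. In their experiments a few dozen QPs give very accurate solutions, whatever the dimension. Their guarantees are asymptotic, however, and for bisection the bound is one QP per bit of $t$. Their work raises a basic question. Is \CO\ harder than QP, or than LP, or can it be solved exactly by a number of such problems that is polynomial in the dimension alone?

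The question has become more pressing. Smale \cite{Smale} asked for an LP algorithm whose number of arithmetic operations is polynomial in the dimension, and OpenAI found one in 2026; see \cite{SPLP} for an account and for an algorithm with an explicit operation bound. For nonlinear objectives, V\'egh \cite{Vegh} gives a strongly polynomial algorithm for separable convex quadratic flows, and Cui et al.\ \cite{CLM} give one for separable convex QPs with small integer constraint matrices. De Loera et al.\ \cite{DHR} reduce LP to the minimum-norm point problem, a special case of \CO, in strongly polynomial time.

The available methods for \CO\ do not answer the question. The bounds for interior point methods \cite{NN} depend on the accuracy, and those for the exact algorithms of Del Pia \cite{DelPia}, for polyhedra with one convex quadratic inequality, depend on the encoding length. Successive QP methods are developed further in \cite{ADJ,XWP}, without a bound of the kind we seek. Luo and W\"achter \cite{LW} give an SQP method for conic quadratic optimization that converges quadratically near a nondegenerate solution, in a neighborhood that depends on the instance. Tracing the efficient frontier \cite{Markowitz} is exact, but the solution path of a parametric QP can have exponentially many pieces \cite{GJM}. Parametric search \cite{Megiddo79} needs an inner algorithm whose comparisons have low degree in the parameter, so it cannot use a solver as a black box. The strongly polynomial bounds for the discrete Newton method in \cite{Radzik} rely on a 0-1 feasible set.

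In this paper we answer the question for every polyhedron $X$ and every positive semidefinite $Q$. An \emph{operation} is an addition, subtraction, multiplication, division or comparison. We take $Q$ in the form
\begin{equation}\label{eq:factor}
Q=B'DB,\qquad D \text{ diagonal with entries in } [1,4],
\end{equation}
where $B$ has at most $n$ rows, after adding dummy variables if necessary. This covers the usual input $Q=B'B$. Any other positive semidefinite $Q$ is brought to this form by an $LDL'$ factorization and at most $n$ square roots, each needed only within a factor of two.

\begin{theorem}\label{thm:main}
Let $Q$ be given as in \eqref{eq:factor}. One can find an optimal solution of \CO, or determine that there is none, with $p^{O(1)}$ operations, at most one square root taken at the end, and either
\begin{enumerate}
\item[(a)] $O(p^2\log p)$ convex QPs with $O(p)$ variables and constraints, or
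\item[(b)] $O(p^8\log^3p)$ LPs with $O(p)$ variables and $O(p^4)$ constraints.
\end{enumerate}
For rational data of encoding length $L$, the number of QPs in {\rm(a)} is also $O(\log L)$, and all numbers computed before the square root are rational and have encoding length polynomial in $L$.
\end{theorem}

The square root cannot be avoided, as the optimal value is in general irrational. By \cite{SPLP}, an LP can be solved with a number of operations polynomial in its dimensions. We use this result only to draw the following conclusion.

\begin{corollary}\label{cor:main}
\CO\ can be solved exactly with $p^{O(1)}$ operations and at most $n+1$ square roots. If $Q$ is given as in \eqref{eq:factor}, one square root suffices.
\end{corollary}

The reduction in Theorem~\ref{thm:main} is strongly polynomial both in the real number model and in the bit model. It therefore preserves whichever of the two guarantees the LP algorithm has.

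The proof has three parts. The first is a \emph{doubling step}. This is a single QP, built from two copies of the optimality conditions, that turns a relative error $\varepsilon\le1/4$ in $t$ into an error of at most $2\varepsilon^2$ on every instance. The second is a counting argument: the values that rational functions of low complexity take at the input cannot be squared more than $O(p^2\log p)$ times in a row. Hence a quadratically convergent method whose iterates are moved to such values must stop after that many steps. The third part solves each QP by LPs, and it rests on the same count.

Section~\ref{sec:formulation} states \CO\ as a root-finding problem for a parametric complementarity system. Section~\ref{sec:algorithms} gives the algorithms and proves Theorem~\ref{thm:main}. Section~\ref{sec:constraint} treats a conic quadratic constraint, and Section~\ref{sec:conclusions} concludes.

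\section{Formulation}\label{sec:formulation}

Dividing $c$ by $\Omega$, we assume that $\Omega=1$. We write $\ip{x}{y}=x'Qy$ and $\|x\|=\sqrt{x'Qx}$, so that $\|x\|=0$ if and only if $Qx=0$.

A \emph{monotone linear complementarity problem} (LCP) asks for $z\ge0$ with $Wz+h\ge0$ and $z'(Wz+h)=0$, where $W+W'$ is positive semidefinite. If the two inequality systems have a common solution, then the LCP has a solution \cite[Theorem 3.1.2]{CPS}. Hence a monotone LCP is solved by one convex QP, namely by minimizing $z'(Wz+h)$ subject to the inequalities. We assume, as usual, that the LP and QP solvers return solutions of polynomial encoding length on rational input, and that the LP solver returns a vertex if the feasible set has one.

For fixed $t>0$, the perspective reformulation of \cite{AG} is, up to a constant,
\[
\QP(t):\qquad \min\left\{c'x+\frac{\|x\|^2}{2t}:x\in X\right\}.
\]
Let $y$ be the multipliers of $Ax\ge b$, and put
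\begin{equation}\label{eq:COdata}
\xi=\begin{pmatrix}x\\y\end{pmatrix},\qquad
M=\begin{pmatrix}0&-A'\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.
\end{equation}
After padding $Q$ with zeros, the KKT conditions of $\QP(t)$ read
\[
\LCP(t):\qquad \xi\ge0,\qquad s=M\xi+q+Q\xi/t\ge0,\qquad \xi's=0 .
\]
Most of our arguments use only that $M$ is skew-symmetric, and Section~\ref{sec:constraint} applies them to a different pair $(M,q)$. Note that every solution satisfies $q'\xi=-\|\xi\|^2/t$.

\begin{proposition}[\textit{Monotonicity}]\label{prop:monotone}
Let $M$ be skew-symmetric. Then $\LCP(t)$ is solvable for all $t>0$ or for none. In the first case $\psi(t)=\|\xi\|^2/t^2$ does not depend on the choice of the solution $\xi$, and $\psi$ is continuous and nonincreasing.
\end{proposition}
\begin{proof}
By Farkas' lemma, $\LCP(t)$ is infeasible if and only if some $z\ge0$ satisfies $(M+Q/t)'z\le0$ and $q'z<0$. Such a $z$ has $z'Qz\le0$, hence $Qz=0$, and so it is a certificate for all $t$.

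Let $\xi=tu$ and $\bar\xi=\bar t\bar u$ solve $\LCP(t)$ and $\LCP(\bar t)$, with slacks $s$ and $\bar s$. Then
\[
0\ge 2(\xi-\bar\xi)'(s-\bar s)=2\ip{tu-\bar t\bar u}{u-\bar u}
=(t+\bar t)\|u-\bar u\|^2+(t-\bar t)(\|u\|^2-\|\bar u\|^2).
\]
The case $t=\bar t$ shows that $\psi$ is well defined, and the case $t>\bar t$ shows that it is nonincreasing. The inequality also gives $(t+\bar t)\|u-\bar u\|\le|t-\bar t|(\|u\|+\|\bar u\|)$, which implies continuity.
\end{proof}

We call $t>0$ a \emph{root} if $\psi(t)=1$. An index set $I$ is a \emph{basis} if the principal submatrix $(M+Q/t)_{II}$ is nonsingular. The kernel of this submatrix is $\ker M_{II}\cap\ker Q_{II}$, so the definition does not depend on $t$. Setting $s_i=0$ for $i\in I$ and $\xi_i=0$ for $i\notin I$ determines the remaining \emph{basic variables} as continuous functions of $t>0$. The basis is \emph{feasible at $t$} if they are nonnegative. We write $\psi_I(t)$ for the value of $\|\xi\|^2/t^2$ at the basic solution. Any solution of $\LCP(t)$ can be turned into a feasible basis with $p^{O(1)}$ operations; see Appendix~\ref{sec:basis}.

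For the data \eqref{eq:COdata}, the equations of $\LCP(t)$ can be written as
\begin{equation}\label{eq:affine}
ts_x=Qx-A'(ty)+tc,\qquad s_y=Ax-b .
\end{equation}
Thus, for a fixed basis, $x$, $ty$, $ts_x$ and $s_y$ are affine in $t$, and $t^2(\psi_I(t)-1)$ is a polynomial of degree at most two.

\begin{proposition}\label{prop:cases}
Let $(M,q)$ be as in \eqref{eq:COdata}, and let $x(t)$ be the $x$-part of a solution of $\LCP(t)$.
\begin{enumerate}
\item[(i)] If $t$ is a root, then $x(t)$ is optimal for \CO.
\item[(ii)] If $\psi<1$ everywhere and a basis is feasible on an interval $(0,\bar t\,]$, then the limit $x(0)$ of its basic solutions is optimal for \CO.
\item[(iii)] If $\LCP(t)$ is unsolvable, or if $\psi>1$ everywhere, then \CO\ has no optimal solution.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u=x(t)/t$. The point $x(t)$ minimizes $(c+Qu)'x$ over $X$. If $\|u\|\le1$, then for all $x\in X$
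\[
c'x+\|x\|\ \ge\ (c+Qu)'x\ \ge\ c'x(t)+\|x(t)\|^2/t .
\]
At a root the right-hand side is $c'x(t)+\|x(t)\|$, which proves (i). In case (ii) the limit exists by \eqref{eq:affine}, it lies in $X$, and $\|x(0)\|=0$. Letting $t\to0$ above proves (ii).

For (iii), let $x^*$ be optimal for \CO. Since $\|x\|\le\|x\|^2/(2t)+t/2$, the problem $\QP(t)$ is bounded below, and so $\LCP(t)$ is solvable. If $\|x^*\|>0$, the KKT conditions of \CO\ show that $\|x^*\|$ is a root. If $\|x^*\|=0$, then
\[
c'x(t)+\|x(t)\|^2/t\le (c+Qu)'x^*=c'x^*\le c'x(t)+\|x(t)\|,
\]
and therefore $\psi(t)\le1$.
\end{proof}

\section{Algorithms}\label{sec:algorithms}

We first prove the counting argument and describe the doubling step. We then combine them into a search for a root, and finally show how to solve the QPs with an LP solver.

\subsection{Counting scales}\label{sec:scales}

Let $a\in\R^N$, with $N=O(p^2)$, be the vector of input data, and let $C$ be a constant. A number is \emph{short} if it equals $P(a)/R(a)$, where $R(a)\neq0$ and $P,R$ are integer polynomials of degree at most $p^C$ whose coefficients have absolute sum at most $2^{p^C}$. A number is \emph{nearly short} if it is a real zero of a nonzero polynomial of degree at most four with short coefficients.

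Sums, products, quotients, and determinants of polynomial order, formed from short numbers, are short for a larger $C$. By Cramer's rule, the same holds for the vertices and the finite optimal value of an LP with $O(p)$ variables and short coefficients. We nest these rules only a bounded number of times, so one absolute constant $C$ serves throughout.

\begin{proposition}[\textit{Few scales}]\label{prop:scales}
Let $\rho>1$ be a constant. If $f_1,\dots,f_K$ are nearly short, $|f_1|\ge2$, and $|f_{j+1}|\ge|f_j|^{\rho}$ for all $j$, then $K=O(p^2\log p)$. For rational data of encoding length $L$, also $K=O(\log L)$.
\end{proposition}
\begin{proof}
The last claim holds because a nearly short number then has absolute value at most $2^{L^{O(1)}}$.

For the first claim we begin by passing to short numbers. Going to a subsequence, at the cost of a constant factor in $K$, assume that $|f_1|\ge64$ and $|f_{j+1}|\ge|f_j|^3$. Let $f\ne0$ satisfy a nontrivial equation $\sum_{i=0}^4\alpha_if^i=0$ with short $\alpha_i$. The two terms of largest absolute value, with indices $i<l$ say, are nonzero and within a factor of four of each other. Hence the short number $g=(\alpha_i/\alpha_l)^{12/(l-i)}$ satisfies $(|f|/4)^{12}\le|g|\le(4|f|)^{12}$. In this way we obtain short numbers $g_j=P_j(a)/R_j(a)$, $j=1,\dots,k$, with $|g_1|\ge2$ and $|g_{j+1}|\ge|g_j|^2$. It suffices to bound $k$.

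By induction, $|g_j|\ge2\prod_{i<j}|g_i|$. So the absolute values of any two of the $2^k$ products $g_S=\prod_{j\in S}g_j$, $S\subseteq\{1,\dots,k\}$, differ by a factor of at least two. In a signed sum of distinct products, the largest term thus exceeds all others together. Therefore
\begin{equation}\label{eq:nonzero}
\sum_S\epsilon_Sg_S\ne0\qquad\text{for every nonzero }\epsilon\in\{-1,0,1\}^{2^k}.
\end{equation}

Let $\Delta=p^{O(1)}$ bound the degrees of the $P_j$ and $R_j$, and let $2^\Delta$ bound the absolute sums of their coefficients. Consider the polynomials $F_S=\prod_{j\in S}P_j\prod_{j\notin S}R_j$. The sum of any subfamily has degree at most $k\Delta$ and integer coefficients of absolute value at most $2^{k+k\Delta}$. There are at most $(k\Delta+1)^N$ monomials of degree at most $k\Delta$, and there are $2^{2^k}$ subfamilies. If two subfamilies had the same sum, then evaluating at $a$ and dividing by $\prod_jR_j(a)$ would contradict \eqref{eq:nonzero}. Hence
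\[
2^k\le(k+k\Delta+2)(k\Delta+1)^N,
\]
which gives $k=O(p^2\log p)$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:scales} is a multiplicative counterpart of Goemans' lemma on geometrically decreasing signed sums; see \cite{Radzik}. Counting arguments of this type are used by Strassen \cite{Strassen} and by Shoup and Smolensky \cite{SS} to prove lower bounds for computing with rapidly growing constants.
\end{remark}

\subsection{Doubling step}\label{sec:doubling}

Let $\tau>0$ be an estimate of a root. Consider the QP in the variables $\xi$, $w$ and the scalar $\lambda$,
\[
\DQP(\tau):\qquad
\begin{aligned}
\min\quad& q'\xi+2\|w\|^2/\tau-\tau\lambda\\
\text{s.t.}\quad& s=M\xi+q+Qw/\tau\ge0,\\
& r=Mw+\lambda q+Q(2w-\xi)/\tau\ge0,\\
& \kappa=-q'w-\tau\ge0,\qquad \xi,\,w,\,\lambda\ge0 .
\end{aligned}
\]
Its objective equals $\xi's+w'r+\lambda\kappa$. It is therefore the QP form of the monotone LCP with
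\[
W=\begin{pmatrix}M&Q/\tau&0\\-Q/\tau&M+2Q/\tau&q\\0&-q'&0\end{pmatrix},\qquad h=\begin{pmatrix}q\\0\\-\tau\end{pmatrix}.
\]
Given an optimal solution, the new estimate is $\tau^+=\tau/\lambda$ if $\lambda>0$, and $\tau^+=2\tau$ if $\lambda=0$.

The system consists of two copies of the optimality conditions. The second copy is homogenized by $\lambda$, as in the self-dual embedding of an LP \cite{YTM}. If $\xi$ and $w/\lambda$ see the same gradient, then they solve $\LCP((2-\lambda)\tau)$ and $\LCP(\tau/\lambda)$, and these two parameters agree up to second order in $\lambda-1$. In this way $t$ becomes a variable while the system stays linear and monotone.

\begin{proposition}[\textit{Doubling}]\label{prop:doubling}
Let $M$ be skew-symmetric, let $t^*$ be a root, let $\tau>0$, and put $\theta=t^*/\tau$. Then $\DQP(\tau)$ has optimal value zero. For each optimal solution, either $\tau^+$ is a root or
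\begin{equation}\label{eq:bracket}
2-\theta^2\ \le\ 2\lambda-1\ \le\ 1/\theta^{2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\xi^*=t^*u^*$ solve $\LCP(t^*)$, with slack $s^*$. Then $\|u^*\|=1$ and $q'\xi^*=-t^*$.

\emph{Feasibility.} If $\DQP(\tau)$ is infeasible, there is $z=(\xi,w,\lambda)\ge0$ with $W'z\le0$ and $h'z<0$. Then $2\|w\|^2/\tau=z'Wz\le0$, so $Qw=0$ and $Wz=-W'z\ge0$. That is,
\[
M\xi\ge0,\qquad Mw+\lambda q-Q\xi/\tau\ge0,\qquad q'w\le0,\qquad q'\xi<\lambda\tau .
\]
Multiply the second inequality by $\xi^*$ and add $w's^*\ge0$. This gives $q'w-\lambda t^*-t^*\ip{u^*}{\xi}/\tau\ge0$, and hence $\ip{u^*}{\xi}\le-\lambda\tau$. But then
$0\le{\xi^*}'M\xi+\xi's^*=q'\xi+\ip{u^*}{\xi}<0$, a contradiction. So the LCP is feasible, and the optimal value is zero.

\emph{Three inequalities.} Take an optimal solution and define
\[
u=w/\tau,\qquad v=(2w-\xi)/\tau,\qquad g=v-\lambda u,\qquad e=u-u^*,\qquad \alpha=\|u\|^2-1 .
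\]
Then $s=M\xi+q+Qu$, $r=Mw+\lambda q+Qv$, and $\xi/\tau=(2-\lambda)u-g$. From $\xi's=0$ we get $q'\xi=-\ip{\xi}{u}$. From $w'r=\lambda\kappa=0$ we get $\ip{u}{v}=\lambda$. Consequently
\begin{equation}\label{eq:ids}
\ip{u}{g}=-\lambda\alpha,\qquad 2\ip{u}{e}=\alpha+\|e\|^2,\qquad 2\ip{u^*}{e}=\alpha-\|e\|^2 .
\end{equation}
We now compare the three complementary pairs $(\xi,s)$, $(w,r)$ and $(\xi^*,s^*)$ with each other. The terms with $M$ cancel in each comparison, and we use $q'w\le-\tau$.

First, $0\le(w's+\xi'r)/\tau\le\alpha+\ip{\xi/\tau}{g}=\alpha-(2-\lambda)\lambda\alpha-\|g\|^2$, that is,
\begin{equation}\label{eq:one}
\|g\|^2\le(1-\lambda)^2\alpha .
\end{equation}
Second, $0\le(\xi's^*+{\xi^*}'s)/\tau=-\ip{(2-\lambda)u-g-\theta u^*}{e}$. By \eqref{eq:ids} this is
\begin{equation}\label{eq:two}
(2-\lambda-\theta)\alpha+(2-\lambda+\theta)\|e\|^2\le2\ip{e}{g}.
\end{equation}
Third, $0\le(w's^*+{\xi^*}'r)/\tau\le-1+\ip{u}{u^*}-\lambda\theta+\theta\ip{u^*}{v}$. By \eqref{eq:ids}, we have $\ip{u}{u^*}=1+(\alpha-\|e\|^2)/2$ and $\ip{u^*}{v}=\lambda-\lambda(\alpha+\|e\|^2)/2-\ip{e}{g}$. Substituting,
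\begin{equation}\label{eq:three}
(\lambda-1/\theta)\alpha+(\lambda+1/\theta)\|e\|^2\le-2\ip{e}{g}.
\end{equation}

\emph{Conclusion.} We have $\alpha\ge0$. For $\lambda\ne1$ this follows from \eqref{eq:one}. For $\lambda=1$, \eqref{eq:one} gives $Qg=0$, and then $\alpha=0$ by \eqref{eq:ids}.

Suppose that $\alpha=0$, so that $\|u\|=1$ and $Qg=0$. If $\lambda>0$, then $r/\lambda=M(w/\lambda)+q+Qu$, so $w/\lambda=\tau^+u$ solves $\LCP(\tau^+)$. If $\lambda=0$, then $Q\xi=2\tau Qu$, so $\xi$ solves $\LCP(\tau^+)$. In both cases $\psi(\tau^+)=\|u\|^2=1$.

Suppose that $\alpha>0$. By \eqref{eq:one}, $2|\ip{e}{g}|\le\mu\|e\|^2+(1-\lambda)^2\alpha/\mu$ for all $\mu>0$. With $\mu=\lambda+1/\theta$, inequality \eqref{eq:three} gives $\lambda^2-1/\theta^2\le(1-\lambda)^2$, which is the upper bound in \eqref{eq:bracket}. The lower bound is trivial for $\lambda\ge2$. For $\lambda<2$, take $\mu=2-\lambda+\theta$ in \eqref{eq:two} to get $(2-\lambda)^2-\theta^2\le(1-\lambda)^2$, which is the lower bound.
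\end{proof}

\begin{corollary}[Quadratic convergence]\label{cor:quadratic}
Let $t^*$ be a root and $\varepsilon=|t^*/\tau-1|\le1/4$. Then $\tau^+$ is a root or $|t^*/\tau^+-1|\le2\varepsilon^2$.
\end{corollary}
\begin{proof}
If \eqref{eq:bracket} holds, then $\lambda>0$ and $t^*/\tau^+=\lambda\theta$, and \eqref{eq:bracket} is equivalent to
\[
-\frac{(\theta-1)^2(\theta+2)}{2}\le\lambda\theta-1\le\frac{(\theta-1)^2}{2\theta}.\qedhere
\]
\end{proof}

\begin{remark}[Warm starts]
The step needs only the number $\tau$, and its constants are absolute. Suppose, for instance, that the value of $t$ inherited from a parent node in branch-and-bound has relative error at most $1\%$. Then within three doubling steps one meets a root or has relative error below $2\cdot10^{-14}$, however degenerate the instance is.
\end{remark}

\subsection{Search algorithm}\label{sec:search}

The search applies to any skew-symmetric $M$ with the following property.
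\begin{enumerate}
\item[(P)] For every basis $I$, each basic variable, and also $\psi_I-1$, has the same sign for $t>0$ as some polynomial in $t$ of degree at most two. The coefficients of these polynomials are short and can be computed with $p^{O(1)}$ operations.
\end{enumerate}
For \CO, property (P) follows from \eqref{eq:affine} and Cramer's rule.

A positive zero of a nonzero polynomial in (P) is called a \emph{critical value}. The ratio $f$ of two critical values is nearly short. Indeed, let $\beta_i$ and $\bar\beta_j$ be the nonzero zeros of the two polynomials. Then $f$ is a zero of $\prod_{i,j}(\bar\beta_jz-\beta_i)$, whose coefficients are short by Vieta's formulas. A linear fractional change of variable shows that $1/(2(f-1))$ is also nearly short if $f\ne1$.

The subroutine $\Probe(t)$ solves $\LCP(t)$ and finds a basis that is feasible at $t$. It then computes the largest interval $J\subseteq(0,\infty)$ that contains $t$ and on which this basis is feasible. It \emph{stops the whole search} in four cases:
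\begin{itemize}
\item $\LCP(t)$ is unsolvable;
\item $J$ contains a root, which is then computed;
\item $\psi>1$ on $J$ and $\sup J=\infty$, so that $\psi>1$ everywhere;
\item $\psi<1$ on $J$ and $\inf J=0$, so that $\psi<1$ everywhere.
\end{itemize}
Otherwise it returns $\bar t=\max J$ if $\psi(t)>1$, and $\bar t=\min J$ if $\psi(t)<1$. Some basic variable that is not identically zero vanishes at $\bar t$, so $\bar t$ is a critical value. Moreover, $\psi-1$ has the same sign at $\bar t$ as at $t$, and $\bar t$ lies between $t$ and every root.

Algorithm~\ref{alg:search} first finds the order of magnitude of a root. Bisection with geometric means would do this, but it needs square roots. We keep instead a list $\Sigma$ of step sizes that are ratios of critical values. The algorithm then alternates doubling steps and probes.

\begin{algorithm}[ht]
\caption{Search for a root.}\label{alg:search}
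\begin{algorithmic}[1]
\State $t_{\min}\gets\Probe(1)$,\quad $t_{\max}\gets\infty$,\quad $\Sigma\gets\{2\}$ \Comment{case $\psi(1)>1$}
\While{$t_{\max}/t_{\min}\ge8$}
\State $\sigma\gets$ the largest element of $\Sigma$ with $\sigma^3\le t_{\max}/t_{\min}$
\State $\bar t\gets\Probe(\sigma^2t_{\min})$
\If{$\psi(\bar t)<1$}
\State $t_{\max}\gets\bar t$
\Else
\State add $\bar t/t_{\min}$ to $\Sigma$ if $(\bar t/t_{\min})^6\le t_{\max}/t_{\min}$
\State $t_{\min}\gets\bar t$
\EndIf
\EndWhile
\State five times: $\bar t\gets\Probe\big((t_{\min}+t_{\max})/2\big)$, and update $t_{\min}$ or $t_{\max}$ to $\bar t$
\State $\tau\gets t_{\min}$
\Loop
\State solve $\DQP(\tau)$ and set $\tau\gets\Probe(\tau^+)$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsubsection*{Initialization}
The algorithm is written for the case $\psi(1)>1$. If $\psi(1)<1$, the while loop is run in the variable $1/t$, with the tests on $\psi$ reversed. Its analysis is the same.

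\subsubsection*{Stopping condition}
The algorithm stops only inside \Probe, and it needs no tolerance.

\begin{proposition}\label{prop:search}
Let $M$ be skew-symmetric and let {\rm(P)} hold. Then Algorithm~\ref{alg:search} stops after $O(p^2\log p)$ QPs. For rational data it also stops after $O(\log L)$ QPs.
\end{proposition}
\begin{proof}
We apply Proposition~\ref{prop:scales} to three sequences.

First we claim that of any two elements of $\Sigma$, the larger is at least the square of the smaller. Suppose that $\bar\sigma=\bar t/t_{\min}$ is added. Then $\bar\sigma\ge\sigma^2$. Each old element $\hat\sigma>\sigma$ satisfies $\hat\sigma^3>t_{\max}/t_{\min}\ge\bar\sigma^6$, so $\hat\sigma>\bar\sigma^2$. This proves the claim. The elements of $\Sigma$ are nearly short, so Proposition~\ref{prop:scales} bounds the number of iterations that enlarge $\Sigma$.

Every other iteration of the while loop either makes $t_{\max}$ finite, which happens once, or replaces the finite ratio $t_{\max}/t_{\min}\ge8$ by at most its $5/6$-th power. This ratio is nearly short and never increases. So Proposition~\ref{prop:scales}, applied to these ratios in reverse order, bounds the number of such iterations.

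After the five bisection steps, $\psi(t_{\min})>1>\psi(t_{\max})$ and $t_{\max}\le\frac54t_{\min}$. By Proposition~\ref{prop:monotone} there is a smallest root $t^*$, and it lies in $(t_{\min},t_{\max})$. Since there are finitely many bases, some basis $I$ is feasible along a sequence that increases to $t^*$. We have $\psi_I>1$ along this sequence and $\psi_I(t^*)=1$, so $t^*$ is a critical value.

Let $\tau_0,\tau_1,\dots$ be the values of $\tau$ in the last loop. They are critical values and are not roots. Put $\varepsilon_k=|t^*/\tau_k-1|>0$, so that $\varepsilon_0\le1/4$. Since $\tau_{k+1}$ lies between $\tau_k^+$ and $t^*$, Corollary~\ref{cor:quadratic} gives $\varepsilon_{k+1}\le2\varepsilon_k^2$. Hence the nearly short numbers $f_k=1/(2\varepsilon_k)$ satisfy $f_0\ge2$ and $f_{k+1}\ge f_k^2$, and Proposition~\ref{prop:scales} applies again.
\end{proof}

\subsection{Solving the QPs with an LP solver}\label{sec:lp}

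Each QP above is a monotone LCP $(W,h)$ of order $\ell=O(p)$. By \eqref{eq:factor}, its quadratic form is available as
\begin{equation}\label{eq:form}
\xi'W\xi=\sum_j\delta_j(G\xi)_j^2,\qquad 0<\delta\le\delta_j\le4\delta,
\end{equation}
where $G$ has at most $\ell$ rows. In this subsection $\xi$ denotes the variable of this LCP, and shortness refers to the data $(W,h,G,\delta_j)$. Let
\[
F=\{z=(\xi,s)\ge0:\ s=W\xi+h\},\qquad \gap(z)=\xi's .
\]
One LP decides whether $F$ is empty. Assume that it is not, so that solutions exist. For $z\in F$ and any solution $z^*$,
\begin{equation}\label{eq:gap}
\gap(z)=(\xi-\xi^*)'W(\xi-\xi^*)+\xi's^*+{\xi^*}'s ,
\end{equation}
and all three terms on the right are nonnegative.

We first enclose the solutions in a polyhedron of points with small gap. The construction is a separable outer approximation, as in \cite{VDHL}, placed at the right scale.

\begin{proposition}[\textit{Localization}]\label{prop:local}
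Given $\hat z\in F$, one LP yields a polyhedron $S(\hat z)\subseteq F$ that contains all solutions and on which $\gap\le\gap(\hat z)/(4\ell^2)$. It has a description with $O(\ell)$ variables and $O(\ell^4)$ constraints, whose coefficients are short if $\hat z$ is a vertex.
\end{proposition}
\begin{proof}
Put $e(z)=G(\xi-\hat\xi)$ and $\Lambda(z)=\hat\xi's+\hat s'\xi-\gap(\hat z)$. Both maps are affine, and
\[
\gap(z)=\Lambda(z)+\sum_j\delta_je_j(z)^2\qquad\text{for } z\in F.
\]
Solve the LP $\varrho=\min\{\|e(z)\|_\infty:z\in F,\ \Lambda(z)\le0\}$, and let $\tilde z$ be optimal. Every solution $z^*$ is feasible for this LP. So \eqref{eq:gap} at $\hat z$ gives
\[
\delta\varrho^2\le\sum_j\delta_je_j(z^*)^2\le\gap(\hat z).
\]
Also $\gap(\tilde z)\le4\ell\delta\varrho^2$. So \eqref{eq:gap} at $\tilde z$ gives $\|e(z^*)-e(\tilde z)\|_\infty\le2\sqrt\ell\,\varrho$, and hence $\|e(z^*)\|_\infty\le3\ell\varrho$.

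Let $\eta=\varrho/(2\ell^2)$, and let $\pi$ be the maximum of the tangents to $y\mapsto y^2$ at the points $i\eta$, for the integers $|i|\le6\ell^3$. Then $0\le y^2-\pi(y)\le\eta^2/4$ for $|y|\le3\ell\varrho$. Define
\[
S(\hat z)=\Big\{z\in F:\ \|e(z)\|_\infty\le3\ell\varrho,\ \ \Lambda(z)+\sum_j\delta_j\pi(e_j(z))\le0\Big\}.
\]
This set contains every solution, and on it $\gap(z)\le\ell\delta\eta^2\le\gap(\hat z)/(4\ell^3)$. One auxiliary variable for each $\pi(e_j)$ gives the required description.
\end{proof}

Algorithm~\ref{alg:lcp} generates vertices $z^0,z^1,\dots$ of $F$, together with upper bounds on the coordinates of the solutions. If $z^k$ is not a solution, put
\[
\gamma_k=\frac{\gap(z^k)}{4\ell^2},\qquad
m_i^k=\min_{j\le k}\ \sup\{\xi_i:z\in S(z^j)\},\qquad
\omega_i^k=\max_{j\le k}\frac{m_i^j}{\gamma_j}.
\]
By \eqref{eq:gap}, $\xi_is_i^*\le\gamma_j$ for all $z\in S(z^j)$ and all solutions $z^*$. Thus, if $m_i^0=\infty$, then $s_i=0$ in every solution. If $m_i^0=0$, then $\xi_i=0$ in every solution. Let $F_0$ be the face of $F$ on which these variables vanish. Call the remaining pairs $(\xi_i,s_i)$, and their coordinates, \emph{open}. For an open pair define the bounds
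\begin{equation}\label{eq:bounds}
U^k_{\xi_i}=\gamma_k\omega_i^k,\qquad U^k_{s_i}=1/\omega_i^k .
\end{equation}
They are positive and finite, and their product is $\gamma_k$. Every solution satisfies $z^*_v\le U_v^k$ for all open coordinates $v$, because $\xi_i^*\le m_i^k$ and $m_i^js_i^*\le\gamma_j$ for $j\le k$.

In each open pair, the algorithm guesses that the coordinate whose bound fell more is zero in a solution. An LP then pushes the guessed coordinates down as far as possible. The bounds play the role of the max central path of \cite{ADLNV}, and the guess resembles the indicators used in interior point methods \cite{ETZ}.

\begin{algorithm}[ht]
\caption{Monotone LCP with an LP solver.}\label{alg:lcp}
\begin{algorithmic}[1]
\State $z^0\gets$ a vertex of $F$
\For{$k=0,1,2,\dots$}
\State \textbf{if} $\gap(z^k)=0$ \textbf{then return} $z^k$
\State compute $S(z^k)$ and the bounds $U^k$ in \eqref{eq:bounds}
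\State $Z_k\gets$ from each open pair, a coordinate $v$ with the larger ratio $U_v^{k-1}/U_v^k$
\Statex \hfill (for $k=0$ the choice is arbitrary)
\State let $V_v(\beta)=\beta U_v^k$ for $v\in Z_k$, and $V_v(\beta)=U_v^k$ for the other open $v$
\State $\beta_k\gets\min\{\beta\ge0: z\in F_0,\ z_v\le V_v(\beta)\text{ for all open }v\}$\label{line:beta}
\State \textbf{if} $\beta_k=0$ \textbf{then return} the point $z$ found in line~\ref{line:beta}
\State $z^{k+1}\gets$ a vertex of $F_0$ that minimizes $\sum_{v\text{ open}}z_v/V_v(\beta_k)$\label{line:vertex}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:lcp}
For a feasible monotone LCP of order $O(p)$ given with \eqref{eq:form}, Algorithm~\ref{alg:lcp} returns a solution after $O(p^6\log^2p)$ LPs. All these LPs have short coefficients.
\end{proposition}
\begin{proof}
A returned point is complementary, so it is a solution. Each $z^k$ is a vertex of $F$, so it is short with a constant that does not depend on $k$. Each $m_i^k$ of an open pair is the value of one LP over some $S(z^j)$. Hence $\gamma_k$, $\omega_i^k$, $U_v^k$, $\beta_k$ and all LP coefficients are short, again uniformly in $k$.

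The smallest face of $F$ containing a given solution consists of solutions. We may therefore fix a solution $z^*$ that is a vertex. It lies in $F_0$ and satisfies the bounds, so the LP in line~\ref{line:beta} is feasible. If $\beta_k>0$, then
\begin{equation}\label{eq:beta}
\beta_k\le\max_{v\in Z_k}z_v^*/U_v^k\le1 .
\end{equation}
The optimal value in line~\ref{line:vertex} is at most $2\ell$, and the two numbers $V_v(\beta_k)$ of an open pair have product $\beta_k\gamma_k$. By the inequality of arithmetic and geometric means, $\gap(z^{k+1})\le\ell^2\beta_k\gamma_k$. That is,
\begin{equation}\label{eq:drop}
\gamma_{k+1}\le\beta_k\gamma_k/4 .
\end{equation}
It follows that the bounds never increase. This is clear for $U_{s_i}^k$. For $U^k_{\xi_i}=\max\{m_i^k,\gamma_k\omega_i^{k-1}\}$ it follows from $m_i^k\le m_i^{k-1}\le U^{k-1}_{\xi_i}$ and $\gamma_k\le\gamma_{k-1}$.

Consider the short numbers
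\[
\Gamma_k=\gamma_{k-1}/\gamma_k\ge4,\qquad R_v^k=4U_v^k/z_v^*\ge4\quad(v\text{ open},\ z_v^*>0).
\]
Let $k\ge1$ be an iteration for which $z^{k+1}$ is defined and is not a solution. Let $v\in Z_k$ attain the maximum in \eqref{eq:beta}; then $z_v^*>0$. We have
\[
\Gamma_{k+1}\ge R_v^k\qquad\text{and}\qquad R_v^{k-1}\ge\Gamma_k^{1/2}R_v^k .
\]
The first inequality combines \eqref{eq:beta} and \eqref{eq:drop}. The second holds because the two ratios compared in the choice of $v$ have product $\Gamma_k$.

Call the iteration \emph{fast} if $\Gamma_{k+1}\ge\Gamma_k^2$, and \emph{slow} otherwise. By Proposition~\ref{prop:scales}, at most $O(p^2\log p)$ consecutive iterations are fast. In a slow iteration $R_v^k<\Gamma_k^2$, and therefore $R_v^{k-1}\ge(R_v^k)^{5/4}$. Charge this iteration to $v$. Since $R_v^k$ is nonincreasing in $k$, Proposition~\ref{prop:scales}, applied in reverse order, shows that each $v$ is charged $O(p^2\log p)$ times. So there are $O(p^3\log p)$ slow iterations and $O(p^5\log^2p)$ iterations in all. Each solves at most $\ell+3$ LPs.
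\end{proof}

\subsection{Overall complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:search} on the data \eqref{eq:COdata}. By Proposition~\ref{prop:cases}, each of its four ways of stopping gives an optimal solution of \CO\ or shows that there is none. Proposition~\ref{prop:search} gives (a) and the bound $O(\log L)$. Solving each QP by Algorithm~\ref{alg:lcp} gives (b). The rest of the work is linear algebra and takes $p^{O(1)}$ operations.

By \eqref{eq:affine}, the endpoints of the interval $J$ in \Probe\ are zeros of affine functions. Since $\psi$ is monotone, the signs of the polynomial $t^2(\psi_I(t)-1)$ at the ends of $J$ decide whether $J$ contains a root. At an end $0$ or $\infty$, the sign is that of the lowest or highest nonzero coefficient. So a square root is needed only to compute the final root.

Now let the data be rational. All values returned by \Probe\ are short. Each argument of \Probe\ or of \DQP\ is obtained by a bounded number of operations from such values and from the component $\lambda$ of the last doubling step. Thus all LCPs have polynomial encoding length, uniformly over the iterations. By Proposition~\ref{prop:lcp} the same holds for all LPs. Gaussian elimination and the procedure of Appendix~\ref{sec:basis} also keep the encoding lengths polynomial.
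\end{proof}

\section{A conic quadratic constraint}\label{sec:constraint}

We now move the conic term from the objective to the constraints:
\[
(\CC)\qquad \min\left\{c'x:\ x\in X,\ \ d'x+\sqrt{x'Qx}\le0\right\}.
\]
Constant terms can be included through a variable fixed at one. So \CC\ is the general second-order cone program with one cone of arbitrary dimension and any number of linear constraints. Special cases are LPs with one convex Gaussian chance constraint, return maximization under a variance budget, and LPs with an additional ball constraint.

\begin{theorem}\label{thm:constraint}
Suppose that \CC\ has an optimal solution. In the real number model, one can be found with $p^{O(1)}$ operations and square roots, and either $O(p^2\log p)$ convex QPs or $O(p^8\log^3p)$ LPs, of the sizes given in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
\emph{A feasibility test.} Solve the QP
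\[
\zeta=\min\{\|x\|^2: Ax\ge\nu b,\ d'x=-1,\ x\ge0,\ \nu\ge0\},
\]
with $\zeta=\infty$ if it is infeasible. Otherwise let $(\hat x,\hat\nu)$ be optimal.

If $\zeta<1$, take $x^0\in X$ and $\epsilon=(1-\sqrt\zeta)/(1+|d'x^0|+\|x^0\|)$. Then $(\hat x+\epsilon x^0)/(\hat\nu+\epsilon)$ lies in $X$ and satisfies the conic constraint strictly.

If $\zeta\ge1$, let $x$ be feasible for \CC. Either $d'x=0$ and $Qx=0$, or $\zeta=1$ and $x/(-d'x)$ is optimal for the QP. All optimal solutions of the QP have the same value of $Qx$. Put $w=Q\hat x$ if $\zeta=1$, and $w=0$ if $\zeta>1$. Then $x$ lies in the polyhedron
\[
\{x\in X:\ d'x\le0,\ Qx=-(d'x)w\},
\]
and every point of this polyhedron is feasible. So \CC\ is an LP in this case.

We may thus assume that \CC\ has a strictly feasible point. If the LP $\min\{c'x:x\in X\}$ has optimal solutions, apply the same test with its optimal face in place of $X$. This finds a feasible point of \CC\ in the face if there is one, and such a point is optimal. In the remaining case, the conic constraint has a Lagrange multiplier $\mu>0$ at every optimal solution of \CC.

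\emph{The complementarity system.} Consider $\LCP(t)$ with
\[
\xi=\begin{pmatrix}x\\y\\\nu\end{pmatrix},\qquad
M=\begin{pmatrix}0&-A'&c\\A&0&-b\\-c'&b'&0\end{pmatrix},\qquad
q=\begin{pmatrix}d\\0\\0\end{pmatrix}.
\]
In the variables $\tilde x=x/t$ and $\tilde\nu=\nu/t$, its equations are
\[
s_x=Q\tilde x-A'y+t\tilde\nu c+d,\qquad s_y/t=A\tilde x-\tilde\nu b,\qquad s_\nu=b'y-tc'\tilde x .
\]
The parameter $t$ occurs in only one row and one column of this system. So the determinants in Cramer's rule have degree at most two in $t$, and the denominator has no zero for $t>0$. Moreover, $\psi_I=-q'\xi/t=-d'\tilde x$. Thus (P) holds, and we run Algorithm~\ref{alg:search}, using square roots to compute the intervals $J$. The stated bounds follow from Propositions~\ref{prop:search} and~\ref{prop:lcp}.

\emph{Recovering a solution.} Suppose that the search finds a root $t$, with solution $(x,y,\nu)$. Then $\|x\|=t$ and $d'x=q'\xi=-\|x\|$. For every $\bar x\in X$,
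\[
\nu c'\bar x+d'\bar x+\|\bar x\|\ \ge\ (\nu c+d+Qx/t)'\bar x\ \ge\ y'A\bar x\ \ge\ b'y\ \ge\ c'x .
\]
If $\nu=0$, a strictly feasible $\bar x$ gives $c'x<0$. As $x$ is then a recession direction of the feasible set, \CC\ would be unbounded. So $\nu>0$, the point $x/\nu$ is feasible, and the displayed inequality shows that it is optimal.

Suppose that there is no root. If an optimal solution $x^*$ had $\|x^*\|>0$, with KKT multipliers $y^*$ and $\mu>0$, then $(x^*,y^*,1)/\mu$ would solve $\LCP(t)$ for $t=\|x^*\|/\mu$, and this $t$ would be a root. So all optimal solutions satisfy $Qx=0$, and \CC\ is solved by the LP $\min\{c'x:x\in X,\ Qx=0,\ d'x\le0\}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Up to square roots and a factor polynomial in the dimension, minimizing a conic quadratic objective over a polyhedron is no harder than linear programming. The exponents in the LP bound are large, and we have made no attempt to reduce them. The doubling step is the part most likely to be useful in practice, since it is a single QP with the original Hessian up to scaling. We have not tested it computationally.

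Our analysis is limited to one cone, because the two copies in the doubling step are coupled through one scalar. We do not know whether the same approach extends to a fixed number of cones together with arbitrarily many linear constraints.

\appendix

\section{Recovering a basis}\label{sec:basis}

The following procedure is a version of the basis identification methods in \cite{Megiddo91,BJRT}. Let $(\xi,s)$ solve $\LCP(t)$, where $M$ is skew-symmetric. We maintain a solution and a set $I$ such that $s_I=0$ and $\xi$ is supported in $I$. Initially $I$ is the support of $\xi$. Let $K_I$ be the space of vectors $\eta$ supported in $I$ with $Q\eta=0$ and $(M\eta)_I=0$. The set $I$ is a basis exactly when $K_I=\{0\}$, and it is then feasible at $t$.

Otherwise choose $\eta\in K_I$ with a negative entry. Moving $\xi$ along $\eta$ moves $s$ along $M\eta$ and preserves complementarity. Move until a variable is about to become negative. If this variable is $\xi_i$, remove $i$ from $I$; here $\eta_i\ne0$. If it is $s_j$, add $j$ to $I$; here $(M\eta)_j\ne0$.

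Let $\bar I$ be the new set and $\bar\eta\in K_{\bar I}$. We use the identity $\eta'M\bar\eta+\bar\eta'M\eta=0$. In the first case it reads $\eta_i(M\bar\eta)_i=0$, and in the second it reads $\bar\eta_j(M\eta)_j=0$. In both cases it follows that $\bar\eta\in K_I$, while $\eta\notin K_{\bar I}$. Hence $\dim K_I$ decreases, and a basis is reached in at most $p$ steps.

For rational data, choose $\eta$ by Cramer's rule and scale it so that $\eta$ and $M\eta$ are integral. A step then multiplies the common denominator of $(\xi,s)$ by one entry of $\eta$ or $M\eta$. The new numerators are integer combinations of two old ones, with entries of $\eta$ and $M\eta$ as coefficients. So each step adds only a polynomial amount to the encoding length.

\end{document}
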